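# A General Convergence Theorem for Reweighted Boosting and its Application to Newton-type Ranking Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2007) proposed a boosting method that solves a weighted regression problem in each round. Their convergence theorem needs no weak learning assumption, but it keeps the weights fixed and so leaves out the Newton-type version of their algorithm. We extend the theorem to weights that change in every round, provided the change is controlled by the Bregman divergence of the convex risk. This condition holds for diagonal Hessian weights with a ridge $\lambda>0$ on the leaf values, for the softmax loss and for pointwise and pairwise logistic and exponential losses.

With steps and tolerances tuned to the horizon $T$, the excess risk over any target of bounded 1-norm is then $O(T^{-1/3})$ for every $\lambda$. The existing weak greedy bound has exponent $O(\sqrt\lambda)$. Our constant contains a factor $\exp(O(\sqrt{\Delta/\lambda}))$, where $\Delta$ bounds the initial excess risk. A ridge that starts at a large multiple of $\Delta$ and decreases at a suitable polynomial rate avoids this factor. In general the factor is necessary, up to a logarithm in its exponent. On a weighted pairwise logistic problem with a specially constructed base class, Newton weights need superpolynomially many rounds even with exact line search, while fixed weights need polynomially many.

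## 1 Introduction

Many boosting methods in current use, including LogitBoost [4] and XGBoost [3], reweight the training points by second derivatives of the loss. Zheng, Zha, Zhang, Chapelle, Chen and Sun [13] formulated this scheme for general risks, with weights given either by the diagonal of the Hessian or by a global upper bound on it. Their Theorem 1, which is close to the analysis of Zhang and Yu [12], compares the iterates with any target in the span of the base class. It gives the rate $T^{-1/3}$ for tuned steps, with no dependence on the number of points. However, it is stated for a single weight vector. The authors remark, without proof, that local bounds can be handled as well.

Later analyses of Newton-type boosting take a different route. They obtain linear or $O(T^{-2})$ rates under weak learnability or a lower bound on a cosine angle or edge [9, 10, 14]; see also [15]. These quantities can be arbitrarily poor on a large sample. Without them, one can regard a regularized Newton step as a weak greedy step in the sense of Temlyakov [11], but the exponent of the resulting bound tends to zero with the regularization. Rescaling the whole ensemble in each round gives a faster rate for a fixed norm [5], but changes the algorithm.

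In this paper we extend the theorem of [13] to changing weights. Theorem 1 assumes a stability condition with a constant $K$. It gives the bound of [13] multiplied by $\exp(9K\sqrt E)$, where $E$ is the initial excess risk plus the accumulated step errors. Fixed weights have $K=0$, so the original theorem is a special case. A second part of the theorem allows $K$ to grow from a small initial value, and loses only a factor of 2.

We apply the theorem to ridge-regularized Newton boosting for ranking and classification, and obtain the fixed-weight exponent $1/3$ however small the ridge is (Corollary 1). We then construct a ranking problem which shows that the exponent $K\sqrt E$ is optimal up to a logarithmic factor (Theorem 2). In particular, the bound of [13] fails for Newton weights, even if it is multiplied by any polynomial in the problem parameters.

## 2 A General Reweighted Boosting Method

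We identify a function $h$ with its vector of values at the training points $x_1,\dots,x_N$. The risk $\mathcal R$ is convex and differentiable on $\mathbb R^N$. The base class $\mathcal C\ne\{0\}$ is closed under multiplication by real numbers. We allow a penalty $\Omega:\mathcal C\to[0,\infty)$ with $\Omega(ag)=a^2\Omega(g)$. For regression trees the standard choice is the sum of the squared leaf values [3], taken in the cheapest representation of $g$.

Given weights $w_{k,\ell}>0$ and a ridge $\lambda_k\ge0$ in round $k$, write

$$\|g\|_k^2=\sum_\ell w_{k,\ell}\,g(x_\ell)^2+\lambda_k\Omega(g),\qquad g\in\mathcal C. \tag{1}$$

Algorithm 1 with $\lambda_k=0$ is the method of [13]. We absorb its normalizing factor $1/n$ into the weights.

---

**Algorithm 1** Reweighted Greedy Algorithm

let $h_0=0$

**for** $k=0,1,2,\dots$

- choose the weights $w_{k,\ell}$, the ridge $\lambda_k$ and a tolerance $\epsilon_k\ge0$
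- set $r_\ell=-[\nabla\mathcal R(h_k)]_\ell/w_{k,\ell}$
- find $g_k\in\mathcal C$ minimizing $\sum_\ell w_{k,\ell}(g(x_\ell)-r_\ell)^2+\lambda_k\Omega(g)$ to within $\epsilon_k$
- choose $s_k\ge0$ and set $h_{k+1}=h_k+s_kg_k$

**end**

---

We assume $\nabla\mathcal R(h_k)^Tg_k\le0$, since otherwise $-g_k$ is a better fit. The *gain* of a nonzero $g\in\mathcal C$ is $|\nabla\mathcal R(h_k)^Tg|/\|g\|_k$. Let $\gamma_k$ be the supremum of the gains, and let $\bar s_k=s_k\|g_k\|_k$ be the normalized step.

Up to a constant, the regression objective is $\|g\|_k^2+2\nabla\mathcal R(h_k)^Tg$, whose infimum is $-\gamma_k^2$. If $g_k$ has norm $t>0$ and gain $c$, then $2tc\ge t^2+\gamma_k^2-\epsilon_k$. Hence $c\ge\sqrt{(\gamma_k^2-\epsilon_k)_+}\ge\gamma_k-\sqrt{\epsilon_k}$. Suppose that the step taken obeys the local quadratic bound

$$\mathcal R(h_{k+1})\le\mathcal R(h_k)+s_k\nabla\mathcal R(h_k)^Tg_k+\tfrac M2\bar s_k^2. \tag{2}$$

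It follows that

$$\mathcal R(h_{k+1})\le\mathcal R(h_k)-\bar s_k\gamma_k+e_k,\qquad e_k=\bar s_k\sqrt{\epsilon_k}+\tfrac M2\bar s_k^2. \tag{3}$$

If $g_k=0$, we allow $\bar s_k$ to take any prescribed nonnegative value. In that case $\gamma_k\le\sqrt{\epsilon_k}$, so (3) still holds.

The analysis for fixed weights bounds $\gamma_k$ from below by the excess risk divided by the total norm of the target and of all earlier steps. When the weights change, a step that had a small norm when it was taken can have a large norm later. We measure this effect by the Bregman divergence

$$D(h,h')=\mathcal R(h)-\mathcal R(h')-\nabla\mathcal R(h')^T(h-h'),$$

and require

$$\|g_j\|_k\le\|g_j\|_j\Big(1+K_k\sqrt{D(h_j,h_k)}\Big)\qquad\text{for all }j<k. \tag{4}$$

Our main observation is that the same quantity which bounds the excess risk also controls the divergence from every earlier iterate. Through (4), it therefore controls the growth of the earlier norms. Solving the resulting inequality shows that reweighting costs only a factor $1+K_k\sqrt{\mu_k}$ in the lower bound on the gain. Here $\mu_k$ is the larger of twice the current excess risk and a running average of the past ones. This factor tends to 1 as the excess risk falls. The target need not be a minimizer, and the iterates need not converge. The appendix gives the precise statement and proof.

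The difference from the weak greedy analysis [11] is that the latter charges the worst distortion of the norms in every round, and this cost enters the exponent of the rate. Condition (4) also differs from the Hessian stability of [6], which bounds ratios of Hessian norms over a region.

## 3 Learning Ranking Functions with Newton Weights

We now verify (2) and (4) for the Newton weights $w_{k,\ell}=[\nabla^2\mathcal R(h_k)]_{\ell\ell}$.

THE OBJECTIVE FUNCTION. We call $\mathcal R$ *standard* if its Hessian has a positive diagonal and it is a positive linear combination of terms of two kinds:

1. $\phi(h(x))$ for a labeled point, or $\phi(h(y)-h(x))$ for a preference between distinct points, where $\phi$ is convex and $|\phi'''|\le\phi''$;
2. $\log\sum_{\ell\in I}e^{h(x_\ell)}$ plus a linear function, for a list $I$.

The condition on $\phi$, and its use to compare Hessians, come from Bach [1]. It covers the square, logistic and exponential losses with arbitrary margins, including the pairwise loss of RankNet [2]. Labeled data and preference data may be mixed. We write $\|g\|_{(h)}^2=\sum_\ell[\nabla^2\mathcal R(h)]_{\ell\ell}\,g(x_\ell)^2$.

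STABILITY OF THE WEIGHTS. Every standard risk satisfies

$$\|g\|_{(h')}\le\|g\|_{(h)}+2\|g\|_\infty\sqrt{D(h,h')}\qquad\text{for all }g,h,h'. \tag{5}$$

By Minkowski's inequality it suffices to prove this for a single term.

For a term of the first kind, let $a$ and $b$ be its arguments at $h$ and $h'$, and put $z=|a-b|$. We have $\phi''(t)\ge\phi''(b)e^{-|t-b|}$, and so

$$D(h,h')\ge\phi''(b)(z-1+e^{-z})\ge2\phi''(b)(1-e^{-z/2})^2\ge2\Big(\sqrt{\phi''(b)}-\sqrt{\phi''(a)}\Big)_+^2 .$$

The middle inequality follows by comparing derivatives in $z$. The norm of $g$ is $\sqrt{\phi''}$ times a fixed number that is at most $\sqrt2\|g\|_\infty$, which gives (5).

For a term of the second kind, let $p$ and $p'$ be the softmax distributions at $h$ and $h'$, and put $H=\|\sqrt{p'}-\sqrt p\|_2$. The weights at $h$ are $p_\ell(1-p_\ell)$, and $D(h,h')=\mathrm{KL}(p'\|p)\ge H^2$. The triangle inequality in the coordinates other than $\ell$ gives $|\sqrt{1-p'_\ell}-\sqrt{1-p_\ell}|\le H$. Therefore

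$$\Big|\sqrt{p'_\ell(1-p'_\ell)}-\sqrt{p_\ell(1-p_\ell)}\Big|\le\Big|\sqrt{p'_\ell}-\sqrt{p_\ell}\Big|+\sqrt{p_\ell}\,H .$$

As a vector indexed by $\ell$, the right side has Euclidean norm at most $2H$. This proves (5).

QUADRATIC APPROXIMATION. The Hessian of each term is diagonally dominant, so $g^T\nabla^2\mathcal R(h)g\le2\|g\|_{(h)}^2$. Suppose $\|g\|_\infty\le1/4$. Along the segment from $h$ to $h+g$, each $\phi''$ and each softmax probability grows by a factor of at most $e^{1/2}$. The same then holds for the second derivative in the direction $g$, which for a list equals $\min_c\sum_\ell p_\ell(g(x_\ell)-c)^2$. Thus

$$\mathcal R(h+g)\le\mathcal R(h)+\nabla\mathcal R(h)^Tg+2\|g\|_{(h)}^2\qquad\text{if }\|g\|_\infty\le1/4. \tag{6}$$

THE RIDGE. Assume that $\Omega(g)\ge\|g\|_\infty^2$, as is the case for the leaf penalty, and that $\lambda_k>0$ is nonincreasing. Then $\|g\|_\infty\le\|g\|_j/\sqrt{\lambda_j}$. By (5), condition (4) holds with $K_k=2/\sqrt{\lambda_k}$. By (6), condition (2) holds with $M=4$ whenever $\bar s_k\le\sqrt{\lambda_k}/4$. Corollary 1 in the appendix derives the rate $T^{-1/3}$ from these two facts.

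For comparison, take an average of pairwise logistic losses and a constant ridge $\lambda$. Then $\lambda\Omega(g)\le\|g\|_k^2\le(\lambda+\frac12)\Omega(g)$, so an exact Newton fit is a weak greedy choice with parameter $t=\sqrt{\lambda/(\lambda+1/2)}$. The bound of [11, Theorem 4.1] then has an exponent below $t/(2+t)\le\sqrt{\lambda/2}$.

REMARK. Our constants depend on the ratio of the initial excess risk to $\lambda$. They are independent of the sample size when a fixed ridge is added to an average of losses, but not when it is added to their sum. The squared hinge loss of [13] is not standard. Theorem 1 covers it with the fixed weights used there.

## 4 Worst-Case Results

We construct a ranking problem on which Newton weights stall. It consists of disjoint pairs $(x_p,y_p)$ with weights $\omega_p>0$ and margins $\tau_p\in\mathbb R$:

$$\mathcal R(h)=\sum_p\omega_p\,\psi\big(\tau_p+h(y_p)-h(x_p)\big),\qquad\psi(z)=\log(1+e^z). \tag{7}$$

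The idea of building the base class around a prescribed trajectory comes from lower bounds for matching pursuit [7, 8]. Here the trajectory is enforced by the changing weights.

PARAMETERS. For a large integer $m$, put

$$L=11\log m,\qquad S=1000L,\qquad J=\lfloor m^2/(4S)\rfloor,\qquad Z=m^4,$$

$$\delta=m^{-3},\qquad\sigma_i=m^{-6}e^{-i/m},\qquad\rho=2S\sigma_{J+1}.$$

Let $t(z)=(m-|z|)_+$. For integers $n$, define $Y(n)$ by $4m\,\psi'(Y(n))=t(n)+m^{-4}$, and let $d(n)=Y(n)-Y(n-1)$. Then $d(n)=0$ unless $-m<n\le m$, and

$$d(1-n)=-d(n),\qquad\sum_n|d(n)|=2(Y(0)-Y(m))\le2\log(4m^5)\le L. \tag{8}$$

DATA CONSTRUCTION. We describe the argument of $\psi$ in each pair as an affine function of coordinates $\alpha_1,\dots,\alpha_J,\zeta,\xi,\chi$. The margin $\tau_p$ is the value of this function at the origin.

| Pairs | Weight | Argument |
|---|---|---|
| one anchor | $2$ | $0$ |
| one gate for each integer $q\in[-m,J+m]$ | $4m$ | $z_q=Y(-q)+\sum_i\alpha_id(i-q)-\zeta\,\mathbf 1\{-m<q<m\}$ |
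| two drive pairs for each $1\le i\le J$ | $S/Z$ | $\pm Z(\alpha_i-1)$ |
| one stop pair | $1$ | $\zeta-L$ |
| two trap pairs | $1$ | $\pm\xi-\chi$ |

THE BASE CLASS. The class $\mathcal C$ consists of all multiples of the following functions, which we call atoms:

- $f_i$, for $1\le i\le J$, increases $\alpha_i$ by $\sigma_i$;
- $\bar f$ increases $\zeta$ by $m^{-8}$;
- $f_\pm$ increases $\chi$ by $\rho$ and $\xi$ by $\pm1$.

Precisely, if the stated change of coordinates changes the argument of pair $p$ by $u_p$, the atom has values $f(y_p)=v_p+u_p/2$ and $f(x_p)=v_p-u_p/2$. Every atom has $v_p=1$ on the anchor. The atom $f_i$ also has $v_p=1$ on the gates with $|q-i|\ge m$. All other $v_p$ are zero. The target is $\bar h=Lm^8\bar f$.

The shifts $v_p$ do not affect the risk, but they do affect the Newton norm:

$$\|f\|_{(h)}^2=\sum_p\omega_p\psi_p''\,\big(2v_p^2+u_p^2/2\big), \tag{9}$$

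where $\psi''_p$ is evaluated at the current argument of pair $p$.

STEP SIZES. We call a step *admissible* if $s_k\le1$, or $\bar s_k\le1$, or $s_k$ is at most the exact line search step. This includes line search with shrinkage, as used in [13].

RESULTS. At the start, a bump of loss of total size about $m^2$ lies on the gates near $q=0$, and the target removes it. Each $f_i$ instead moves the bump one place to the right, in return for a reward of about $S$ from the drive pairs. The shifts give a large norm to the atoms that could dissolve the bump, so Newton boosting keeps moving it while the gains decay exponentially.

Theorem 2 in the appendix shows that, with exact fits and any admissible steps, a quarter of the initial excess risk remains for $\exp(cm/\log m)$ rounds. Fixed weights reduce the excess risk to 1 in polynomially many rounds.

## 5 Conclusions and Future Work

We extended the convergence theorem of [13] from fixed weights to stable changing weights. For standard risks, Newton boosting with a leaf ridge keeps the exponent $1/3$. The cost of reweighting is a constant factor, whose worst-case logarithm we determined up to a logarithmic factor. We have not improved the exponent for fixed weights. Two questions remain: 1) whether the logarithmic gap between Theorems 1 and 2 can be closed; and 2) whether the lower bound holds for trees with a bounded number of leaves, which the upper bound covers but our construction does not.

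## Appendix: Convergence results

Fix a run of Algorithm 1 and a target $\bar h\in\mathrm{span}(\mathcal C)$, and put $\Delta_k=\max(0,\mathcal R(h_k)-\mathcal R(\bar h))$.

**Definition 1** *$\|\bar h\|_{1,k}=\inf\{\sum_i\|f_i\|_k:\ \bar h=\sum_if_i,\ f_i\in\mathcal C\}$, where the sums are finite.*

**Definition 2** *The run is stable with constants $K_k\ge0$ and $B>0$ if, for every $k$, condition (4) holds and*
$$\|\bar h\|_{1,k}\le B\Big(1+K_k\sqrt{D(\bar h,h_k)}\Big).$$

**Definition 3** *The run has efficiency $\theta\in(0,1]$ with errors $e_k\ge0$ if $\mathcal R(h_{k+1})\le\mathcal R(h_k)-\theta\bar s_k\gamma_k+e_k$ for every $k$.*

By (3), the local bound (2) gives efficiency 1. A learner that attains only a fraction $\theta$ of the best gain gives efficiency $\theta$ in the same way.

**Theorem 1** *Let $\mathcal R$ be convex and differentiable. Consider a run of Algorithm 1 that is stable with constants $K_k,B$ and has efficiency $\theta$ with errors $e_k$. Fix $T$ and put*

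$$P_k=1+\frac1B\sum_{j<k}\bar s_j,\qquad E=\Delta_0+\sum_{k<T}e_k,\qquad G=\Delta_0+\sum_{k<T}P_{k+1}^\theta e_k .$$

*(a) If $K_k\le K$ for all $k<T$, then*

$$\mathcal R(h_T)\le\mathcal R(\bar h)+e^{9K\sqrt E}\,G/P_T^{\theta}.$$

*(b) Let $0\le\beta<\theta$. If $P_{k+1}\le2P_k$ and $K_k^2G\le(\theta-\beta)^3P_k^\beta/2000$ for all $k<T$, then*

$$\mathcal R(h_T)\le\mathcal R(\bar h)+2G/P_T^{\theta}.$$

For fixed weights and no ridge we may take $K=0$ and let $B$ be the 1-norm of $\bar h$. With $\theta=1$ and $a_k=\sum_{i\le k}\bar s_i$, part (a) reads

$$\Delta_{k+1}\le\frac{B\Delta_0+\sum_{i\le k}(B+a_i)e_i}{B+a_k}.$$

Bounding $a_i$ by $a_j$ for $i\le j$, and by $a_k$ otherwise, gives Theorem 1 of [13].

The proof rests on a lower bound for the gain. Put

$$\bar\Delta_k=\frac1{P_k}\sum_{j<k}(P_{j+1}-P_j)\Delta_j,\qquad\mu_k=\max(2\Delta_k,\bar\Delta_k),\qquad\kappa_k=K_k\sqrt{\mu_k}.$$

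**Lemma 1** *Every stable run satisfies $\gamma_k\ge\Delta_k/\big(BP_k(1+\kappa_k)\big)$.*

*Proof.* Assume $\Delta_k>0$. Let $A=\|\bar h\|_{1,k}+\sum_{j<k}s_j\|g_j\|_k$ and $Q=\gamma_kA$. For each $f\in\{\bar h,h_0,\dots,h_{k-1}\}$, the definition of $\gamma_k$ gives $\nabla\mathcal R(h_k)^T(h_k-f)\le Q$. Hence

$$0\le D(\bar h,h_k)\le Q-\Delta_k,\qquad D(h_j,h_k)\le\Delta_j+Q-\Delta_k .$$

In particular $Q\ge\Delta_k$ and $A>0$. Insert these bounds into Definition 2, and apply Jensen's inequality with the weights $B,\bar s_0,\dots,\bar s_{k-1}$, whose sum is $BP_k$. This gives

$$A\le BP_k\Big(1+K_k\sqrt{\bar\Delta_k+Q-\Delta_k}\Big).$$

Both $\bar\Delta_k$ and $\Delta_k$ are at most $\mu_k$, so $\bar\Delta_k+Q-\Delta_k\le\mu_kQ/\Delta_k$. Since $Q/\Delta_k\ge1$, we obtain $A\le BP_k(1+\kappa_k)Q/\Delta_k$. Dividing by $A$ proves the lemma. ∎

*Proof of Theorem 1.* Fix $k<T$. Put

$$u_k=\frac{P_{k+1}}{P_k}-1=\frac{\bar s_k}{BP_k},\qquad v=\theta u_k,\qquad z=\frac v{1+\kappa_k},\qquad\Delta'=(1-z)_+\Delta_k .$$

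Lemma 1 and Definition 3 give $\Delta_{k+1}\le\Delta'+e_k$. In particular, $\Delta'+e_k$ and all $\Delta_j,\bar\Delta_j$ with $j\le T$ are at most $E$. Since $(1+u_k)^\theta\le1+v$ and $(1+v)(1-z)=1+z(\kappa_k-v)$, we have

$$P_{k+1}^\theta\Delta'\le\big(1+z(\kappa_k-v)\big)_+\,P_k^\theta\Delta_k. \tag{10}$$

(a) We may take $K_k=K$. Define $\Phi(a,b)=a\exp\big(4K\sqrt{\max(2a,b)}\big)$. We claim that

$$P_{k+1}^\theta\,\Phi(\Delta',\bar\Delta_{k+1})\le P_k^\theta\,\Phi(\Delta_k,\bar\Delta_k). \tag{11}$$

The running average satisfies

$$\bar\Delta_{k+1}=\frac{\bar\Delta_k+u_k\Delta_k}{1+u_k}\le\mu_k\Big(1-\frac{u_k}{2(1+u_k)}\Big).$$

Thus $\mu'=\max(2\Delta',\bar\Delta_{k+1})$ is at most $\mu_k$. If $v\ge\kappa_k$, the factor in (10) is at most 1, and (11) follows.

If $v<\kappa_k$, then $u_k/(1+u_k)\ge v/(1+v)\ge z$. So $\mu'\le\mu_k(1-z/2)$, and hence $4K\sqrt{\mu'}\le4\kappa_k-z\kappa_k$. The factor in (10) is at most $e^{z\kappa_k}$, and (11) follows again.

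For $b\in[0,E]$, the function $\Phi(\cdot,b)$ is increasing on $[0,E]$, with Lipschitz constant at most

$$\big(1+2K\sqrt{2E}\big)e^{4K\sqrt{2E}}\le e^{6K\sqrt{2E}}\le\Gamma:=e^{9K\sqrt E}.$$

Therefore $V_k=P_k^\theta\Phi(\Delta_k,\bar\Delta_k)$ satisfies $V_{k+1}\le V_k+\Gamma P_{k+1}^\theta e_k$ and $V_0\le\Gamma\Delta_0$. Summing gives $P_T^\theta\Delta_T\le V_T\le\Gamma G$.

(b) By (10),

$$P_{k+1}^\theta\Delta_{k+1}\le e^{u_k\kappa_k}P_k^\theta\Delta_k+P_{k+1}^\theta e_k. \tag{12}$$

Let $\nu=\theta-\beta$ and $a=\theta-\nu/2$, so that $1-a\ge\nu/2$. Suppose inductively that $P_j^\theta\Delta_j\le2G$ for all $j\le k$; this holds for $k=0$. For these $j$ and $P\in[P_j,P_{j+1}]$ we have $\Delta_j\le4GP^{-a}$. Integrating gives $\mu_j\le8GP_j^{-a}/\nu$ for $j\le k$. The hypothesis on $K_j$ then yields $\kappa_j\le\nu P_j^{-\nu/4}/15$. Consequently

$$\sum_{j\le k}u_j\kappa_j\le\frac{\nu}{15}\,2^{5/4}\int_1^\infty P^{-1-\nu/4}\,dP=\frac{4\cdot2^{5/4}}{15}<\log2 .$$

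Iterating (12) gives $P_{k+1}^\theta\Delta_{k+1}\le2G$, which completes the induction. ∎

For Newton weights, the size of the target can be measured using the weights at the target itself.

**Corollary 1** *Run Algorithm 1 with Newton weights on a standard risk, with $\Omega(g)\ge\|g\|_\infty^2$. Let $\Delta$ and $B$ be positive numbers with $\Delta\ge\Delta_0$ and*

$$B\ge\inf\Big\{\sum_i\big(\|f_i\|_{(\bar h)}^2+\lambda_0\Omega(f_i)\big)^{1/2}:\ \bar h=\sum_if_i,\ f_i\in\mathcal C\Big\}.$$

*(i) Let $\lambda_k=\lambda>0$ and $\bar s_k\le\sqrt\lambda/4$. If $\sum_k\bar s_k=\infty$ and $\sum_k(\bar s_k^2+\bar s_k\sqrt{\epsilon_k})<\infty$, then $\mathcal R(h_k)\to\inf_{\mathrm{span}(\mathcal C)}\mathcal R$.*

*(ii) Let $T\ge B^2/\Delta$, $\bar s_k=s=(B\Delta)^{1/3}T^{-2/3}$ and $\epsilon_k\le s^2$. If $\lambda_k=\lambda\ge16s^2$, then*

$$\Delta_T\le4e^{36\sqrt{\Delta/\lambda}}\,(B\Delta)^{2/3}\,T^{-1/3}.$$

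*(iii) Take $T$, $s$ and $\epsilon_k$ as in (ii), and let $\lambda_k=56000(1-\beta)^{-3}\Delta P_k^{-\beta}$ with $0\le\beta<1$. If $s\le\min(B,\sqrt{\lambda_T}/4)$, which holds for all large $T$, then*

$$\Delta_T\le8(B\Delta)^{2/3}\,T^{-1/3}.$$

*The final ridge $\lambda_T$ is of order $T^{-\beta/3}$.*

*(iv) Let $\lambda_k=\lambda>0$ and $\epsilon_k=0$. Use the clipped learning rate $s_k=\min\big(\eta,\sqrt\lambda/(4\|g_k\|_k)\big)$ with $0<\eta<1/2$. Then $\Delta_k\le Ck^{-(1-2\eta)/(3-2\eta)}$ for all $k\ge1$, where $C$ depends only on $B,\Delta,\lambda,\eta$.*

*Proof.* Section 3 gives (4) with $K_k=2/\sqrt{\lambda_k}$, and (2) with $M=4$. Applying (5) with $h=\bar h$ and $h'=h_k$ to each $f_i$ gives the other condition of Definition 2.

In (i), $E$ stays bounded as $T\to\infty$, and $G/P_T\to0$ by dominated convergence. So Theorem 1(a) gives $\limsup_k\mathcal R(h_k)\le\mathcal R(\bar h)$ for every $\bar h\in\mathrm{span}(\mathcal C)$.

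In (ii) and (iii) we have $e_k\le3s^2$, $T^2s^3=B\Delta$ and $Ts^2=(B\Delta)^{2/3}T^{-1/3}\le\Delta$. Hence

$$E\le4\Delta,\qquad G\le\Delta+3Ts^2(1+Ts/B)\le7\Delta,\qquad\frac G{P_T}\le\frac{B\Delta}{Ts}+3Ts^2=4Ts^2 .$$

Apply parts (a) and (b) of Theorem 1, respectively.

In (iv), an exact fit has $\|g_k\|_k=\gamma_k$, so $\bar s_k=\min(\eta\gamma_k,\sqrt\lambda/4)$. By (3), the run has efficiency $\theta=1-2\eta$ with no errors. While $\Delta_k>0$, Theorem 1(a) bounds $P_k$ by a constant times $\Delta_k^{-1/\theta}$. Since $\mu_k\le2\Delta$, Lemma 1 then gives $\gamma_k\ge c_1\Delta_k^{1+1/\theta}$. As $\Delta_k\le\Delta$, it follows that $\Delta_{k+1}\le(\Delta_k-c_2\Delta_k^{1+b})_+$ with $b=1+2/\theta$. Here $c_1,c_2>0$ depend only on $B,\Delta,\lambda,\eta$. Thus $\Delta_k^{-b}$ increases by at least $bc_2$ in each round until $\Delta_k$ vanishes, which proves the bound. ∎

We turn to the lower bound.

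**Theorem 2** *There is $c>0$ such that, for all large $m$, the problem of Section 4 has $N\le m^2$ points, satisfies $\Delta_0\le2m^2$, and has the following properties when $\lambda_k=\epsilon_k=0$.*

*(a) Every run with Newton weights and admissible steps is stable with $K_k=4$ and $B=m^9$, and satisfies*

$$\Delta_k\ge m^2/2\qquad\text{for all }k\le\exp(cm/\log m).$$

*(b) With a suitable fixed diagonal upper bound on the Hessian as weights, and $\bar s_k=m^{-12}$, we have $\Delta_T\le1$ at $T=m^{24}$.*

*Proof.* All $o(1)$ terms refer to $m\to\infty$ and are uniform in the other variables.

SIZES AND FIXED WEIGHTS. There are $3J+2m+5$ pairs, so $N\le m^2$. At both $0$ and $\bar h$, the drive pairs contribute at most $(1+o(1))JS\le(\frac14+o(1))m^2$ to the risk. The anchor, stop and trap pairs contribute $O(1)$.

For the gates we use $\psi'\le\psi\le e^z=\psi'/(1-\psi')$. At $0$ they contribute at most $(\frac43+o(1))m^2$, because $\sum_nt(n)=m^2$. At $\bar h$ each gate contributes at most $2m^{-4}$. Hence

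$$\mathcal R(0)\le2m^2,\qquad0\le\mathcal R(\bar h)\le(\tfrac14+o(1))m^2. \tag{13}$$

Giving both points of pair $p$ the weight $\omega_p/2$ defines a global upper bound on the Hessian, with $M=1$. These weights dominate the Newton weights, and in them $\bar h$ has norm at most $2Lm^8\le m^9$. Theorem 1(a) with $K=0$ gives $\Delta_T\le2/m+1/2$ at $T=m^{24}$. This proves (b).

From now on we use Newton weights. The anchor contributes 1 to (9), so every atom satisfies $\|f\|_k\ge1$. Every atom also satisfies $\|f\|_\infty\le2$. By (5), the run is stable with $K_k=4$ and $B=m^9$.

THE INVARIANT. For $1\le j\le J+1$, we say that a point is in *stage $j$* if:

- $|\alpha_i-1|\le2\delta$ for $i<j$, and $\alpha_i=0$ for $i>j$;
- $0\le\alpha_j\le1-\delta$, with the convention $\alpha_{J+1}=0$;
- $\zeta\ge0$, and $\zeta=0$ if $j\le2m$.

We prove by induction that, for $k\le1/(8\rho)$, the iterate $h_k$ is in some stage and has $|\xi|\le2$ and $|\chi|\le4\rho k\le1/2$. The origin is in stage 1. The following estimates hold at every point of stage $j$.

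THE GATES. Put $\pi_q=4m\psi'(z_q)$. Apart from its $\zeta$ term, $z_q$ is within $2\delta L$ of a number between $Y(j-1-q)$ and $Y(j-q)$, by (8). Call gate $q$ *dormant* if $q\le j-1-m$ or $q\ge j+m$. For such a gate $t(j-1-q)=t(j-q)=0$. The $\zeta$ term affects only dormant gates, and it can only lower $\pi_q$. Since $\log\psi'$ is 1-Lipschitz,

$$\big|\pi_q-t(j-\tfrac12-q)\big|\le\tfrac12+o(1)\ \text{ for all }q,\qquad\pi_q\le2m^{-4}\ \text{ for dormant }q. \tag{14}$$

In particular $\mathcal R\ge\sum_q\pi_q\ge(1-o(1))m^2$. By (13), the excess risk is at least $m^2/2$ in every stage.

THE DERIVATIVES. We have

$$\frac{\partial\mathcal R}{\partial\alpha_i}=S\tanh\frac{Z(\alpha_i-1)}2+F_i,\qquad F_i=\sum_q\pi_q\,d(i-q). \tag{15}$$

The first term has absolute value $(1-o(1))S$ when $|\alpha_i-1|\ge\delta$. Put $r=\min(|i-j|,m-1)$.

The antisymmetry in (8) gives $\sum_qt(i-\frac12-q)\,d(i-q)=0$. Subtracting this from $F_i$ and using (14) yields $|F_i|\le L(|i-j|+1)$. Also $\pi_q\le m+1$, so $|F_i|\le L(m+1)$. If $i\le j-2m$, only dormant gates contribute to $F_i$. Thus

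$$|F_i|\le L(r+2)\ \text{ for all }i,\qquad|F_i|=o(1)\ \text{ for }i\le j-2m. \tag{16}$$

THE NORMS. Let $c_i$ be the Newton norm of $f_i$. The terms $u_p^2$ in (9) contribute $O(\sigma_i^2(mL^2+SZ))=o(1)$. Therefore

$$c_i^2=1+\sum_{|q-i|\ge m}2\pi_q\Big(1-\frac{\pi_q}{4m}\Big)+o(1),$$

and each summand lies between $1.4\pi_q$ and $2\pi_q$. The dormant gates contribute $o(1)$ in total. There are three cases.

- For $i=j\le J$, the only other gate in the sum is $q=j-m$, which has $\pi_q\le1+o(1)$.
- For $i>j$, the sum contains that gate and also the gates $q=j-m+a$ for $1\le a\le r$. These have $\pi_q\ge a-o(1)$ by (14).
- For $i<j$, the sum contains the gates $q=j-1+m-a$ for $1\le a\le r-1$. Again $\pi_q\ge a-o(1)$.

So $c_j^2\le4$, while $c_i^2\ge c_j^2+r^2/2$ for $i>j$ and $c_i^2\ge1+r(r-1)/2$ for $i<j$. It follows that

$$c_j\le2,\qquad c_i\ge(1+r/20)\,c_j\ \ (i>j),\qquad c_i\ge r/2\ \ (i<j). \tag{17}$$

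THE CHOICE OF ATOM. Let $h_k$ satisfy the induction hypothesis and be in stage $j$. The exact weak learner returns a descending multiple of an atom of largest gain.

We first show that $\gamma_k>S\sigma_j/4$. If $j\le J$, then (15) and (16) give $\partial\mathcal R/\partial\alpha_j\le-0.99S$. So $f_j$ has gain at least $0.99S\sigma_j/c_j>S\sigma_j/4$. If $j=J+1$, we use

$$\nabla\mathcal R^T(f_++f_-)=-2\rho\big(\psi'(\xi-\chi)+\psi'(-\xi-\chi)\big)\le-2\rho\,\psi'(-\tfrac12)\le-\rho/2 .$$

Since $\|f_\pm\|_k^2\le2$, one of these two atoms has gain at least $\rho/6=S\sigma_j/3$.

By (15)–(17), the following atoms are therefore not chosen.

- The atoms $f_i$ with $i>j$. Their gain is at most $S\sigma_j(1+0.003r)/(c_j(1+0.05r))$, which is less than $0.99S\sigma_j/c_j$.
- The atoms $f_i$ with $100<j-i<2m$. Here $r\ge100$ and $\sigma_i\le e^2\sigma_j$. Their gain is at most $2e^2\sigma_j(S+L(r+2))/r\le0.18S\sigma_j$.
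- The atom $\bar f$ when $j\le2m$. Its gain is at most $m^{-8}\cdot3m^2<S\sigma_j/4$.

THE STEP. Every gain is at most 1. Indeed, the gains of $f_i$ and $\bar f$ are $o(1)$, and those of $f_\pm$ are at most $\psi'(3)+2\rho$. Since $\|g_k\|_k=\gamma_k$, the condition $s_k\le1$ implies $\bar s_k\le1$. A step with $\bar s_k\le1$ adds the atom with a coefficient of absolute value at most 1.

Along each atom the risk is strictly convex and has a minimizer. So every admissible step moves toward this minimizer, and passes it by at most one unit of the atom. We check the atoms that can be chosen.

- Let $i<j$, with $j-i\le100$ or $j-i\ge2m$. By (16), $|F_i|\le S/2$ throughout stage $j$. So the minimizer along $f_i$ has $|\alpha_i-1|<\delta$. As $\sigma_i\le\delta$, the new point is in stage $j$.
- A step along $f_j$ does not decrease $\alpha_j$. The point of this line with $\alpha_j=1+\delta$ is in stage $j+1$, and (15) is positive there by (16). So the new value of $\alpha_j$ is at most $1+2\delta$, and the new point is in stage $j$ or $j+1$.
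- Along $\bar f$, with $j>2m$, the derivative in $\zeta$ at $\zeta=1$ is at most $\psi'(1-L)-\pi_0\le em^{-11}-e^{-2}m^{-4}<0$. So the minimizer has $\zeta>1$, and $\zeta$ stays nonnegative.
- Parametrize the line of $f_\pm$ by $\xi$. The derivative is $\psi'(\xi-\chi)-\psi'(-\xi-\chi)+O(\rho)$, and $|\chi|\le1$ on the part of the line with $|\xi|\le2$. So the derivative is positive at $\xi=1$ and negative at $\xi=-1$. The new point therefore has $|\xi|\le2$, and $\chi$ changes by at most $4\rho$.

This completes the induction. Finally,

$$\frac1{8\rho}=\frac{m^6e^{(J+1)/m}}{16S}\ge e^{m/(4S)},$$

which proves (a) with $c=1/44000$. ∎

To compare the two theorems, take $T=\lfloor\exp(cm/\log m)\rfloor$ and $\bar s_k=T^{-2/3}$ in Theorem 2(a). By (6), condition (2) holds with $M=4$. Then $K\sqrt E$ is of order $m$ and $G/P_T=O(m^{11}T^{-1/3})$, whereas $\Delta_T\ge m^2/2$. Hence the factor $e^{9K\sqrt E}$ in Theorem 1(a) cannot be replaced by

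$$\exp\Big(o\big(K\sqrt E/\log(K\sqrt E)\big)\Big).$$

The same lower bound holds with a ridge. Halve the weight of the anchor, take $\lambda=1/8$, and set $\Omega(af)=4a^2\ge\|af\|_\infty^2$ for each atom $f$. The norms (1), the excess risks and the run are all unchanged. Taking the steps of Corollary 1(ii), with $B=m^9$ and $\Delta=2m^2$, shows that the exponent $\sqrt{\Delta/\lambda}$ there is also optimal up to a logarithmic factor.
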